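# A Short Convergence Proof for a Forward-Backward-Forward Algorithm for Quasimonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Yin and Hussain: their relaxed self-adaptive forward-backward-forward algorithm converges weakly to a solution of a variational inequality in a Hilbert space. The operator is assumed to be quasimonotone and Lipschitz continuous on the whole space and demiclosed at zero, the dual problem to be solvable, and the relaxation parameters to stay away from zero. The original theorem also assumes that only finitely many feasible zeros of the operator fail to solve the dual problem. Our proof allows countably many, and a planar example shows that some restriction on these zeros is necessary.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $f:H\to H$ is an operator. The variational inequality $\mathrm{VI}(C,f)$ asks for a point $u\in C$ with

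$$\langle f(u),x-u\rangle\ge 0,\quad \forall x\in C. \tag{1}$$

We write $\mathrm{Sol}(C,f)$ for the set of such points.

Korpelevich's extragradient method [1] for (1) uses two projections onto $C$ per iteration. Tseng [2] needs only one:

$$v^k=P_C\big(u^k-\lambda f(u^k)\big),\qquad u^{k+1}=v^k+\lambda\big(f(u^k)-f(v^k)\big). \tag{2}$$

Vuong [3] proved weak convergence of the extragradient method for solvable problems with a pseudomonotone, Lipschitz and sequentially weakly continuous operator. Boţ et al. [4] did the same for a relaxed form of (2). In that setting, $\mathrm{Sol}(C,f)$ coincides with the dual solution set

$$\mathrm{Sol}^d(C,f):=\{p\in C:\langle f(x),x-p\rangle\ge0,\ \forall x\in C\}. \tag{3}$$

For quasimonotone $f$ the two sets may differ, and the iterates may cluster at points of the exceptional set

$$Z:=\{z\in C:f(z)=0\}\setminus \mathrm{Sol}^d(C,f).$$

Liu and Yang [5] proved weak convergence of a self-adaptive form of (2) when $f$ is quasimonotone, Lipschitz and sequentially weakly continuous, $\mathrm{Sol}^d(C,f)\neq\varnothing$, and $Z$ is finite. Yin and Hussain [6, Theorem 4] included relaxation and replaced weak continuity by condition (C4) below.

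The proof in [6] has two long parts. The first places each weak cluster point in $\mathrm{Sol}^d(C,f)\cup Z$, using a case distinction on $\|f(u^k)\|$, an auxiliary null sequence and a sequence of perturbed test points. The second builds separated polyhedral neighbourhoods of the cluster points and shows that the iterates enter them and cannot jump between them. The later analyses of Wang et al. [7] and Zhang and Liu [8] also use perturbed test points and separated neighbourhoods. Kumar et al. [9], for a related method, avoid the neighbourhoods by assuming that $f$ has no zero in $C$.

In this paper, we prove the theorem of [6] in full without either construction, and with $Z$ allowed to be countable. One inequality, (10) below, contains all that we need from the projection. Testing it at a dual solution gives the usual distance estimate. Testing it at a point that violates (3) gives a direct bound on $\|f(v^k)\|$, which replaces the first long part. The second is replaced by the fact that a real sequence with vanishing increments clusters at every level it crosses infinitely often.

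The ingredients have precedents. The overall plan, including the alternative "dual solution or zero" for cluster points, is that of [5, 6], and alternatives of this kind for exact solutions go back to Hadjisavvas and Schaible [10]. Inequality (10) reflects the view of Tseng's step as an inexact proximal step, due to Solodov and Svaiter [11]. Testing on a whole ball is a device from quasiconvex subgradient methods (see Kiwiel [12]). The last step uses Opial's argument [13] and the scalar case of Ostrowski's theorem on cluster sets [14, Theorem 26.1], which Bauschke et al. [15] combined with Fejér monotonicity in finite dimensions. Our contribution is the short proof assembled from these ideas. None of the results just cited is assumed in it.

## 2. Preliminaries

The symbol $\rightharpoonup$ denotes weak convergence, and a *weak cluster point* is the weak limit of a subsequence. We use three textbook facts: a bounded sequence in $H$ has a weak cluster point; it converges weakly if it has only one; and $C$ is weakly closed.

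The operator $f$ is *$\eta$-Lipschitz continuous*, where $\eta>0$, if $\|f(v)-f(y)\|\le\eta\|v-y\|$ for all $v,y\in H$. It is *quasimonotone* on $H$ if

$$\langle f(y),v-y\rangle>0\ \Longrightarrow\ \langle f(v),v-y\rangle\ge0,\quad\forall v,y\in H. \tag{4}$$

The metric projection $P_C$ satisfies

$$\langle y-P_C(y),\,P_C(y)-x\rangle\ge0,\quad \forall y\in H,\ \forall x\in C. \tag{5}$$

If $f$ is continuous, then

$$\mathrm{Sol}^d(C,f)\cup Z\subset \mathrm{Sol}(C,f). \tag{6}$$

This is clear for $Z$. For $p\in\mathrm{Sol}^d(C,f)$ and $x\in C$, (3) gives $\langle f(p+t(x-p)),x-p\rangle\ge0$ for $t\in(0,1]$, and we let $t\to0$.

## 3. Main Results

We work under the following conditions.

- **(C1)** $f$ is quasimonotone on $H$.
- **(C2)** $f$ is $\eta$-Lipschitz continuous on $H$.
- **(C3)** $\mathrm{Sol}^d(C,f)\ne\varnothing$, and $Z$ is at most countable.
- **(C4)** If $x^k\rightharpoonup x$ and $\liminf_{k\to\infty}\|f(x^k)\|=0$, then $f(x)=0$.

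These are the hypotheses of [6, Theorem 4], except that $Z$ is required to be finite there. Condition (C4), demiclosedness at zero, is property (17) of [6].

**Algorithm 1** ([6]). Choose $u^0\in H$, $\lambda_0>0$, $\delta\in(0,1)$ and $\{\mu_k\}\subset(0,1]$ with $\liminf_{k\to\infty}\mu_k>0$. For $k\ge0$, compute

$$v^k=P_C\big(u^k-\lambda_kf(u^k)\big), \tag{7}$$

$$w^k=v^k+\lambda_k\big(f(u^k)-f(v^k)\big),\qquad u^{k+1}=(1-\mu_k)u^k+\mu_kw^k, \tag{8}$$

$$\lambda_{k+1}=\begin{cases}\min\left\{\dfrac{\delta\|u^k-v^k\|}{\|f(u^k)-f(v^k)\|},\ \lambda_k\right\},& f(u^k)\ne f(v^k),\\[2mm] \lambda_k,&\text{otherwise.}\end{cases} \tag{9}$$

*Remark 1.* In [6] the algorithm stops if $v^k=u^k$. From such an index on, (7)–(9) produce a constant sequence, so this case needs no separate treatment.

**Theorem 2.** *Under (C1)–(C4), the sequence $\{u^k\}$ generated by Algorithm 1 converges weakly to a point of $\mathrm{Sol}(C,f)$.*

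*Proof.* By (8), $u^k-\lambda_kf(u^k)-v^k=u^k-w^k-\lambda_kf(v^k)$. So (5) and (7) give

$$\lambda_k\langle f(v^k),v^k-x\rangle\le\langle u^k-w^k,v^k-x\rangle,\quad\forall x\in C. \tag{10}$$

*Step 1: the distance estimate.* By (9) and (C2), $\{\lambda_k\}$ is nonincreasing and bounded below by $\lambda_*:=\min\{\lambda_0,\delta/\eta\}>0$. Hence $\lambda_k/\lambda_{k+1}\to1$. Fix $\theta\in(\delta,1)$. By (8) and (9), for all large $k$,

$$\|w^k-v^k\|\le\delta\frac{\lambda_k}{\lambda_{k+1}}\|u^k-v^k\|\le\theta\|u^k-v^k\|. \tag{11}$$

Let $p\in\mathrm{Sol}^d(C,f)$. The left side of (10) is nonnegative for $x=p$, so

$$0\le2\langle u^k-w^k,v^k-p\rangle=\|u^k-p\|^2-\|w^k-p\|^2-\|u^k-v^k\|^2+\|w^k-v^k\|^2.$$

With (11) and the convexity of $\|\cdot\|^2$, this yields, for all large $k$,

$$\|u^{k+1}-p\|^2\le\|u^k-p\|^2-\mu_k(1-\theta^2)\|u^k-v^k\|^2. \tag{12}$$

Thus $\|u^k-p\|$ converges, $\{u^k\}$ is bounded, and $u^k-v^k\to0$. By (11) and (8), also $u^k-w^k\to0$ and $u^{k+1}-u^k\to0$. In particular, $\{u^k\}$ and $\{v^k\}$ are bounded and have the same nonempty set $W\subset C$ of weak cluster points.

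*Step 2: $W\subset\mathrm{Sol}^d(C,f)\cup Z$.* Let $v^{k_i}\rightharpoonup z\notin\mathrm{Sol}^d(C,f)$, and choose $x\in C$ with $\langle f(x),z-x\rangle>0$. Since $f$ is continuous and $\{v^k\}$ is bounded, $\langle f(y),v^k-y\rangle\to\langle f(x),v^k-x\rangle$ as $y\to x$, uniformly in $k$. Hence there is $r>0$ such that, for all large $i$,

$$\langle f(y),v^{k_i}-y\rangle>0\quad\text{whenever }\|y-x\|\le r.$$

By (4), $\langle f(v^{k_i}),v^{k_i}-y\rangle\ge0$ for all these $y$. Minimizing over the ball and then applying (10), we obtain

$$r\|f(v^{k_i})\|\le\langle f(v^{k_i}),v^{k_i}-x\rangle\le\lambda_*^{-1}\|u^{k_i}-w^{k_i}\|\,\|v^{k_i}-x\|\longrightarrow0. \tag{13}$$

So $f(z)=0$ by (C4), that is, $z\in Z$.

*Step 3: $W$ is a singleton.* Let $p,q\in W\cap\mathrm{Sol}^d(C,f)$. By Step 1, the sequence

$$\|u^k-p\|^2-\|u^k-q\|^2=2\langle u^k,q-p\rangle+\|p\|^2-\|q\|^2$$

converges. Both $-\|p-q\|^2$ and $\|p-q\|^2$ are subsequential limits of it, so $p=q$. Hence $W$ is at most countable, by Step 2 and (C3).

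Suppose that $a,b\in W$ and $h:=b-a\ne0$. Since $W$ is at most countable, there is a number $c$ with

$$\langle a,h\rangle<c<\langle b,h\rangle,\qquad c\notin\{\langle z,h\rangle:z\in W\}.$$

The numbers $\langle u^k,h\rangle$ lie infinitely often on each side of $c$, so $\langle u^k,h\rangle\le c<\langle u^{k+1},h\rangle$ for infinitely many $k$. Along these indices $\langle u^k,h\rangle\to c$, because $u^{k+1}-u^k\to0$. A weak cluster point $z$ of this subsequence then satisfies $\langle z,h\rangle=c$, a contradiction.

Therefore $\{u^k\}$ converges weakly. Its limit lies in $\mathrm{Sol}(C,f)$ by Step 2 and (6). $\square$

The choice $\mu_k\equiv1$ recovers [6, Corollary 5].

**Corollary 3.** *Under (C1)–(C4), the iteration (2), with $\lambda$ replaced by the step sizes $\lambda_k$ of Algorithm 1, converges weakly to a point of $\mathrm{Sol}(C,f)$.*

*Remark 4.* The restriction on $Z$ is used only in Step 3, and it cannot simply be deleted. The following example, which plays no part in the proof above, makes the algorithm rotate in the manner of the abstract sequence in [15, Example 2.10].

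Take $H=C=\mathbb R^2$, identified with $\mathbb C$. Let $B$ be the closed unit disc, and put

$$f(z)=\mathrm i\,(z-P_Bz)=g(z)\,\mathrm iz,\qquad g(z)=1-\frac1{\max\{1,|z|\}}.$$

Since $I-P_B$ is nonexpansive, $f$ is $1$-Lipschitz, and (C4) holds by continuity. The identities

$$\langle f(y),v-y\rangle=g(y)\langle \mathrm iy,v\rangle,\qquad \langle f(v),v-y\rangle=g(v)\langle \mathrm iy,v\rangle$$

show that $f$ is quasimonotone and that $\mathrm{Sol}^d(C,f)=\{0\}$. Thus $Z=B\setminus\{0\}$.

Run Algorithm 1 with $u^0=2$, $\lambda_0=\delta=1/2$ and $\mu_k\equiv1$. Then $\lambda_k\equiv1/2$, so (12) holds for all $k$ and gives $|u^k|\le2$. With $\alpha_k=g(u^k)/2$ and $\beta_k=g(v^k)/2$, we have

$$v^k=(1-\mathrm i\alpha_k)u^k,\qquad u^{k+1}=(1-\alpha_k\beta_k-\mathrm i\beta_k)u^k,\qquad 0\le\alpha_k\le\beta_k<\tfrac12 .$$

Since $(1-\alpha_k\beta_k)^2+\beta_k^2\ge1-\alpha_k^2$, we get $|u^{k+1}|\ge(1-\alpha_k^2)|u^k|$. So $d_k:=|u^k|-1$ satisfies $d_{k+1}\ge d_k-d_k^2/4$ whenever $d_k>0$. As $d_0=1$ and $t-t^2/4$ increases on $[0,1]$, induction gives $d_k\ge1/(k+1)$, and hence $\alpha_k\ge1/(4k+4)$.

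Step $k$ therefore turns $u^k$ clockwise through an angle between $\arctan\frac1{4k+4}$ and $\pi/4$. These angles have infinite sum, while $|u^k|>1$ for all $k$. Hence $\{u^k\}$ winds around the unit disc infinitely often and does not converge.
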